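# How Many Keep-Alive Windows Does a Hawkes Process Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

After each request, a keep-alive caching policy chooses the time windows in which an object will be held in memory. For a Hawkes process with a nonincreasing excitation kernel, one window is optimal. We ask how many are needed when excitation is delayed, so that the kernel rises to a single peak and then decays. The exact optimum can then use arbitrarily many windows.

For a known stationary linear Hawkes process with a single-peaked kernel, and with free loading, we prove that two windows come within an absolute constant factor of the optimal long-run cost. Any $k\ge2$ windows come within a factor $1+O(\sqrt{\log k/k})$. These bounds are uniform in the kernel, the background rate, the branching ratio $\rho<1$ and the costs. With one window the worst-case ratio has order $\log\frac1{1-\rho}$ as $\rho\to1$, and a fixed time-to-live already achieves this order. If the kernel may have two peaks, no fixed number of windows gives a constant factor. We also characterize the twice continuously differentiable kernels for which one window is always exactly optimal.

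## 1 Introduction

Serverless platforms hold an idle application in memory so that its next invocation avoids a cold start, and this memory has a cost per unit of time. Narayana and Kash [2023] model the decision as a choice, made after each request, of the windows during which the application will be cached. Their model allows any number of windows. The policies that motivate it use one: either a time-to-live (TTL) window that opens immediately, or a window that opens after a pre-warming delay [Shahrad et al., 2020].

For Hawkes arrivals with exponentially decaying excitation, Narayana and Kash show that a single immediate window is optimal. Follow-up requests, however, often come after a delay, for example while a user reads a response. A natural model for this is a kernel that rises to a peak before it decays. One might expect a single pre-warmed window to be the right policy, since it is optimal whenever the *hazard rate* has one peak. But the hazard rate contains a shifted copy of the kernel for every past request. A narrow kernel can therefore force the optimal policy to use arbitrarily many windows.

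We determine how much is lost by limiting their number. The table gives the worst-case ratio of the best restricted policy to the optimum, over stationary linear Hawkes processes with branching ratio $\rho\in[1/2,1)$ and over all costs. The first row follows from Narayana and Kash [2023].

| Kernel | One window | $k\ge2$ windows |
|---|---|---|
| Nonincreasing | $1$ | $1$ |
| One peak | $\Theta\big(\log\frac{2}{1-\rho}\big)$ | at most $1+C\sqrt{\log k/k}$ |
| Two peaks | at least $c_1\log\frac{2}{1-\rho}$ | at least $c_k\log\frac{2}{1-\rho}$ |

For single-peaked kernels the decisive step is thus from one window to two. With one window, even full knowledge of the history improves on the worst case of a fixed TTL by only a constant factor. A second window removes the dependence on $\rho$.

The reason is that a single-peaked kernel produces trains of bursts. During a burst, a policy must both finish serving it and prepare for the next, so one window loses a constant amount per burst. Two windows fail when an expected burst does not arrive, which happens only once per train. The main difficulty is that trains spread, split and overlap. Our constants are large and we have not optimized them.

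## 2 Related Work

Closest to this paper, Narayana and Kash [2023] show that the optimal policy caches exactly when the hazard rate exceeds a threshold. They identify the resulting windows for monotone, single-peaked and single-valley hazard rates. They also show that a fixed TTL is a 2-approximation for their Hawkes processes, using the ski rental argument (see Karlin et al. [1994]). That argument needs the optimal policy not to pre-warm, and our lower bounds show that its conclusion fails under delayed excitation. Narayana and Kash [2026] study learning and pricing for mixtures of fixed TTL policies.

Ferragut et al. [2016] relate optimal timers to the hazard rate for renewal requests. Panigrahy et al. [2022] and Carrasco et al. [2026] show that ranking objects by stochastic intensity is optimal for a cache of fixed size. The latter identify threshold policies with a single caching or pre-fetching timer for renewal requests with monotone hazard rates. We know of no earlier approximation guarantee for a bounded number of windows under non-monotone Hawkes excitation.

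Our proofs use the cluster representation of Hawkes and Oakes [1974], which turns requests into a branching random walk. The guiding intuition is that a critical branching random walk in one dimension fills the region over which it spreads [Lalley, 2009], in contrast with higher dimensions [Lalley and Zheng, 2011]. Zhang [2026] studies the leftmost particles of such walks, which also appear in our two-peak example. We need estimates that are uniform over kernels with no moment assumptions, and we prove these directly. Lemma 8 is a standard decoupling argument (see de la Peña and Giné [1999]).

## 3 Model

**Arrivals.** Requests form a stationary Hawkes process $\mathcal N$ with intensity
$$\lambda(t)=\lambda_0+\sum_{t_v<t}h(t-t_v).$$
Here $\lambda_0>0$, $h\ge0$ and $\rho=\int_0^\infty h\in(0,1)$. The mean rate is $\bar\lambda=\lambda_0/(1-\rho)$.

The kernel is *single-peaked* with mode $m\ge0$ if it is nondecreasing on $(0,m)$ and nonincreasing on $(m,\infty)$. It need not be bounded or continuous. We call the time $t_v+m$ the *peak* of request $v$.

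**Cache Policy.** Place the latest request at time $0$, and let $H$ be the history up to and including it. The next inter-arrival time $X$ has hazard rate and integrated hazard
$$\Lambda(x)=\lambda_0+\sum_{v\in H}h(x-t_v),\qquad A(x)=\int_0^x\Lambda .$$
A *plan* is a set $\pi\subset(0,\infty)$ of times at which the object is cached. It is followed until the next request. A *$k$-window plan* is a union of at most $k$ intervals. A policy chooses a plan for each history.

**Cost of a Cache Policy.** Caching costs $c_p$ per unit time and a cold start costs $c_{cs}$. Loading is free and the process is known. Except in Theorem 1, we choose units so that $c_p=c_{cs}=1$. By Lemma 1 of Narayana and Kash [2023], the expected cost over an inter-arrival is
$$c(\pi\mid H)=\int_0^\infty e^{-A(x)}\big(1_\pi(x)+(1-1_\pi(x))\Lambda(x)\big)\,dx. \tag{1}$$
Hence the plan $\{\Lambda>1\}$ is optimal.

Let $E^0$ denote expectation at a typical request. Palm inversion states that $EF(0)=\bar\lambda E^0\int_0^XF$ for nonnegative $F$ jointly stationary with $\mathcal N$. The optimal long-run cost and its $k$-window counterpart are therefore
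$$\mathrm{OPT}=E\min(1,\lambda(0)),\qquad \mathrm{OPT}_k=\bar\lambda\,E^0\min_{k\text{-window }\pi}c(\pi\mid H).$$
Note that $\mathrm{OPT}\ge\min(1,\lambda_0)$. We write $\mathrm{TTL}$ for the long-run cost of always using the plan $(0,1]$, the window of length $c_{cs}/c_p$.

Our constructions use randomization and the parent of each request in the cluster representation. Neither changes the law of $X$ given $H$, so any $k$-window policy that uses them costs at least $\mathrm{OPT}_k$. The guarantees below consequently hold for the policy that simply minimizes (1) over $k$-window plans.

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

## 4 Characterization of Single-Window Optimality

We begin with exact optimality. All proofs are in the Appendix.

**Theorem 1.** *Let $h$ be twice continuously differentiable on $(0,\infty)$. A single window is optimal after every finite history and for every value of $c_p/c_{cs}$ if and only if $h$ is nonincreasing or $h''+\gamma h'\le0$ for some constant $\gamma$.*

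The condition holds for kernels proportional to $e^{-\beta x}-e^{-\beta'x}$ with $0<\beta<\beta'$. For kernels proportional to $x^ae^{-\beta x}$ with $a\ge0$, it holds exactly when $a\le1$. Thus even $x^2e^{-\beta x}$ requires a second window for some histories and costs. This motivates the approximation guarantees that follow.

## 5 Worst-Case Guarantees

### 5.1 Two Windows

The main technical step is to cover all peaks cheaply by a set that has no short false alarms.

**Lemma 2.** *Let $h$ be single-peaked with $m>0$, and let $\delta=\min(1,m)$. There is a rule that builds, from the requests and their parents, a stationary, locally finite union $W$ of intervals $(a,a']$ such that:*

1. *whether $t\in W$ depends only on the requests before $t$ and their parents;*
2. *$W$ contains every peak;*
3. *every component of $W$ that contains no request has length at least $\delta$;*
4. *$P(0\in W)\le C\cdot\mathrm{OPT}$.*

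*Moreover, $P(\mathcal N(0,\delta]>0)\le C\log\frac2{1-\rho}\cdot\mathrm{OPT}$.*

Between components of $W$ the hazard rate is the sum of a falling part and a rising part, so one cold interval serves it to within a factor of two. A two-window plan can afford one such interval. It runs out of windows only after a component of $W$ passes without a request, and property 3 pays for that event.

**Theorem 3.** *For every single-peaked kernel, $\mathrm{OPT}_2\le C\cdot\mathrm{OPT}$.*

### 5.2 More Windows

Further windows make the loss vanish uniformly. The policy follows a rounded version of the optimal plan until a request is overdue. It then pretends that several requests have arrived and switches to the best two-window plan for that imaginary history. The imaginary history is much more likely than the long silence, so the cost after the switch is a small fraction of $\mathrm{OPT}_2$.

**Theorem 4.** *For every single-peaked kernel and every $k\ge2$,*
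$$\mathrm{OPT}_k\le\Big(1+C\sqrt{\tfrac{\log k}{k}}\Big)\mathrm{OPT}.$$

### 5.3 One Window

Near criticality, a cluster lasts for about $\log\frac1{1-\rho}$ generations on average. This is also the worst-case loss from using one window.

**Theorem 5.** *For every single-peaked kernel,*
$$\mathrm{OPT}_1\le\mathrm{TTL}\le C\log\tfrac2{1-\rho}\cdot\mathrm{OPT}.$$
*Conversely, for every $\rho\in[1/2,1)$ there are a single-peaked kernel and a background rate with $\mathrm{OPT}_1\ge c\log\frac2{1-\rho}\cdot\mathrm{OPT}$.*

### 5.4 Kernels with Two Peaks

With two possible delays, a train of bursts develops a comb of uncertain requests at its leading edge. No fixed number of windows can follow it.

**Theorem 6.** *For every $k\ge1$ there is $c_k>0$ with the following property. For every $\rho\in[1/2,1)$ there are a background rate and a kernel, constant on two intervals and zero elsewhere, with $\mathrm{OPT}_k\ge c_k\log\frac2{1-\rho}\cdot\mathrm{OPT}$.*

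## 6 Conclusion

For stationary Hawkes arrivals with single-peaked excitation, two keep-alive windows give a constant-factor guarantee and one does not. A number of windows depending only on $\varepsilon$ gives a factor $1+\varepsilon$. A second peak in the kernel destroys these guarantees. We leave open the best constant for two windows and the true rate of convergence in $k$.

## References

- K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.
- M. Carrasco, A. Ferragut, F. Paganini. Optimal local storage policy based on stochastic intensities and its large-scale behavior. *Stochastic Systems*, 2026.
- V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- A. Ferragut, I. Rodríguez, F. Paganini. Optimizing TTL caches under heavy-tailed demands. *SIGMETRICS*, 2016.
- J. Hájek, A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* 6, 1955.
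- A. Hawkes, D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 1974.
- A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.
- S. Lalley. Spatial epidemics: critical behavior in one dimension. *Probab. Theory Related Fields* 144, 2009.
- S. Lalley, X. Zheng. Occupation statistics of critical branching random walks in two or higher dimensions. *Ann. Probab.* 39, 2011.
- S. Narayana, I. Kash. Keep-alive caching for the Hawkes process. *UAI*, 2023. arXiv:2309.03521.
- S. Narayana, I. Kash. Custom keep-alive cache policies. arXiv:2603.03091, 2026.
- N. Panigrahy, P. Nain, G. Neglia, D. Towsley. A new upper bound on cache hit probability for non-anticipative caching policies. *ACM TOMPECS*, 2022.
- M. Shahrad et al. Serverless in the wild. *USENIX ATC*, 2020.
- H. Zhang. Spine extremality and its frequency in critical branching random walks. arXiv:2610.37714, 2026.

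## Appendix A: Omitted Proofs

### A.1 Preliminaries

In the cluster representation, immigrants (generation $0$) arrive as a Poisson process of rate $\lambda_0$. Each request $v$ independently has children according to a Poisson process of intensity $h(\cdot-t_v)$.

Let $S_j$ be the random walk with step density $h/\rho$, and let $P_j$ be its law. The descendants at depth $j$ of a request at time $0$ have mean measure $\rho^jP_j$. Their number $Z_j$ satisfies
$$\frac{\rho^j}{j+1}\le P(Z_j>0)\le\min\Big(\rho^j,\frac2{j+2}\Big). \tag{2}$$
The lower bound follows from $EZ_j^2\le(j+1)\rho^j$. The upper bound follows from the mean and from iterating $1/(1-e^{-u})\ge1/u+1/2$.

For single-peaked $h$, Khinchine's theorem [Feller, 1971, V.9] writes a step as $m+UV$. Here $U$ is uniform on $(0,1)$, and $V\ge-m$ is nonzero and independent of $U$. Let $\langle z\rangle$ be the closed interval between $0$ and $z$. After changing $h$ on a null set,
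$$h(m+x)=\rho\,E\big[1\{x\in\langle V\rangle\}/|V|\big]\qquad(x\ne0). \tag{3}$$
We call $t_v+m+\langle z\rangle$ the *$z$-layer* of request $v$.

For a stationary process $F\ge0$ and a probability measure $\mu$, Jensen's inequality gives
$$E\min(1,F(0))\le E\min(1,(\mu*F)(0)). \tag{4}$$

**Lemma 7.** *Let $h$ be single-peaked, $\rho\ge1/2$, $r>0$ and $0\le q\le P(|V|\ge r)$. Then $E\min(1,\frac qr\mathcal N(0,r])\le4\,\mathrm{OPT}$.*

*Proof.* An interval of length at least $r$ contains disjoint intervals of length $r$ that fill at least half of it. By (3), $h\ge\frac q{4r}\,\mu*1_{[0,r)}$ almost everywhere, for some probability measure $\mu$. Apply (4) to $F(t)=\frac q{4r}\mathcal N(t-r,t]$. ∎

### A.2 Proof of Theorem 1

An optimal plan contains $\{\Lambda>c_p/c_{cs}\}$ and avoids $\{\Lambda<c_p/c_{cs}\}$, up to null sets. If $h$ is nonincreasing, so is $\Lambda$. If $h''+\gamma h'\le0$, then $e^{\gamma x}\Lambda'(x)$ is nonincreasing, so $\Lambda$ is unimodal. In both cases one window is optimal.

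Conversely, suppose one window is always optimal. We claim that no function
$$F(x)=w\,h(a+x)+w'h(a'+x),\qquad a,a'>0,\quad w,w'\ge0,$$
has $F'(0)=0<F''(0)$.

Otherwise $F(0)<\min(F(-\eta),F(\eta))$ for some positive $\eta<\min(a,a')/2$. Take a history with $\lfloor nw\rfloor$ requests very close to $2\eta-a$, with $\lfloor nw'\rfloor$ very close to $2\eta-a'$, and with one at $0$. For large $n$ it has $\Lambda(2\eta)<\min(\Lambda(\eta),\Lambda(3\eta))$. For a threshold strictly between these values, no single window is optimal. This proves the claim.

Taking $w'=0$ shows that $h''\le0$ wherever $h'=0$. If $h'(a)>0>h'(a')$, taking $w=1/h'(a)$ and $w'=-1/h'(a')$ gives
$$h''(a)/h'(a)\le h''(a')/h'(a').$$
If $h$ is not nonincreasing, then $h'$ takes both signs, because $h$ is integrable. Choose $-\gamma$ between the supremum of the left side and the infimum of the right side. Then $h''+\gamma h'\le0$ everywhere. ∎

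### A.3 Proof of Lemma 2

If $m<1$, measure time in units of $m$. The rescaled process has mode $1$ and optimal cost $E\min(1,m\lambda(0))\le\mathrm{OPT}$. We may therefore assume $m\ge1$ and $\delta=1$.

Put $s(x)=E\min(V^2,x^2)$ and $D=s(1)$. Choose $r\in(0,1)$ with $s(r)=D/2$. Then $r^2\ge D/2$ and $P(|V|\ge r)\ge s(1)-s(r)=D/2$. When $\rho\ge1/2$, Lemma 7 gives
$$E\min\big(1,\tfrac Dr\mathcal N(0,r]\big)\le8\,\mathrm{OPT}. \tag{5}$$

If $\rho<1/2$, then $P(\mathcal N(0,1]>0)\le\min(1,2\lambda_0)\le2\,\mathrm{OPT}$. If $\rho\ge1/2$ and $D>1/300$, then (5) bounds the same probability by $C\cdot\mathrm{OPT}$. In either case $W=\bigcup_v(t_v+m-\frac12,\,t_v+m+\frac12]$ proves the lemma.

From now on assume $\rho\ge1/2$ and $D\le1/300$.

**Step 1: construction.** Set
$$N=\Big\lfloor\frac1{300D}\Big\rfloor,\qquad b=m+E[UV;\,|V|\le1],\qquad \ell_j=\frac18\Big(\frac jN\Big)^{1/4}.$$
Then $1/600\le ND\le1/300$ and $|b-m|\le\sqrt D/2<\ell_1$.

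We use the Hájek–Rényi [1955] inequality. For independent centered summands of variance at most $D$, it bounds the probability that the $j$th partial sum exceeds $\ell_j$ in absolute value, for some $j\le N$, by $\sum_{j\le N}D/\ell_j^2$. This sum is at most $128ND$. The probability that one of $N$ steps has $|V|>1$ is at most $ND$. Hence
$$P\big(|S_j-jb|\le\ell_j\text{ for all }j\le N\big)\ge1-129ND\ge\tfrac12. \tag{6}$$

The *family* of $v$ consists of $v$ and certain descendants at depths $j\le N$. Such a descendant is a member if, for every $i\le j$, the request at depth $i$ on its line of descent is within $\ell_i$ of $t_v+ib$.

Define $W_v$ as follows. For $1\le j\le N$, if the family has a member at depth $j-1$, include the interval
$$t_v+jb+(-2\ell_j,\,2\ell_j].$$
If in addition it has no member at depth $j$, extend this interval to the right by $1$. There is at most one extension, so (2) gives
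$$E|W_v|\le1+\sum_{j\le N}\frac{8\ell_j}{j}\le5.$$

An *anchor* is a request whose generation is a multiple of $N$. Every anchor is a *leader*. Recursively, any other request is a leader if it is not in the family of its nearest leader ancestor. Let $W=\bigcup_{v\text{ leader}}W_v$. This union is locally finite, since each interval is within a bounded distance of a family member and each request belongs to at most $N+1$ families.

Property 1 holds because $\ell_j\le1/8$ and $b>7/8$. Indeed, members at depth $j-1$ arrive before the $j$th interval opens, and members at depth $j$ arrive before it would be extended.

Every request $w$ is in the family of a leader $v$, at some depth $j<N$. Its peak satisfies
$$|t_w+m-t_v-(j+1)b|\le\ell_j+|m-b|<2\ell_{j+1},$$
which gives property 2. Each interval contains a member or has length at least $1$, which gives property 3.

The two remaining assertions follow from one estimate.

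**Claim.** *Attach to every request $v$, by a common translation-invariant rule depending on its descendants, a set $R_v\subset t_v+\bigcup_{j=0}^N(jb+[-2,2])$. Suppose $E|R_v|\le a$, where $a\ge1$. Then*
$$P\Big(0\in\bigcup_{v\text{ leader}}R_v\Big)\le Ca\cdot\mathrm{OPT}.$$

Taking $R_v=W_v$ gives property 4. For the last assertion, let $R_v$ be the union of the intervals $t_v+jb+[-2,2]$ over those $j<N$ at which $v$ has a descendant, including $j=0$. A request in $(0,1]$ puts $0$ in $R_v$ for some leader $v$. By (2),
$$E|R_v|\le4\sum_j\min\Big(\rho^j,\frac2{j+2}\Big)\le C\log\frac2{1-\rho}.$$
It remains to prove the Claim.

**Step 2: decoupling.** For $g\ge0$ define
$$\Phi(g)=E\min\Big(1,\sum_{v\text{ anchor}}g(-t_v)\Big).$$
This functional is monotone, and $\Phi(ug)\le u\Phi(g)$ for $u\ge1$. By (4), $\Phi(g)\le\Phi(\mu*g)$ for every probability measure $\mu$.

**Lemma 8.** *Let $B(t)$ be an event about the descendants of a request at time $0$, with probability $g(t)$. Let $B$ be the event that $B(-t_v)$ holds for the recentered descendants of some anchor $v$. Then $P(B)\le2\Phi(g)$. If $B(t)$ depends only on depths at most $5N$, then also $\Phi(g)\le20P(B)$.*

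*Proof.* Let $\mathcal G_i$ record generations up to $iN$. Let $B_i$ be the event for the anchors of generation $iN$, and let $p_i=\sum g(-t_v)$ over those anchors. Their subtrees are conditionally independent, so $q_i=P(B_i\mid\mathcal G_i)$ satisfies $\frac12\min(1,p_i)\le q_i\le p_i$. Thus
$$P(B)\le P\Big(\sum_ip_i>1\Big)+E\sum_ip_i\,1\Big\{\sum_{i'\le i}p_{i'}\le1\Big\}\le2\Phi(g).$$

For the second bound, restrict $i$ to one residue class modulo $5$. Earlier events in the class are then $\mathcal G_i$-measurable, and
$$\min\Big(1,\sum_iq_i\Big)\le1_B+\sum_iq_i\,1\{\text{no earlier }B_{i'}\text{ in the class occurs}\}.$$
The right side has expectation at most $2P(B)$. Sum over the five classes and use $\min(1,p_i)\le2q_i$. ∎

**Step 3: an upper bound on the covered time.** Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first time $\sigma_i+j$, with $j\le N$, at which $|S_{\sigma_i+j}-S_{\sigma_i}-jb|>\ell_j$. Set it to $\infty$ if there is none.

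The leaders at depths less than $N$ below an anchor at $0$, including the anchor itself, have mean measure at most
$$\chi=\sum_{i\ge0}P(S_{\sigma_i}\in\cdot\,,\ \sigma_i<N).$$
By (6), $\chi$ has mass at most $2$. Let $\nu(t)=P(t_v+t\in R_v)$. Whether a request is a leader is independent of its descendants. So these leaders cover $t$ with probability at most $(\chi*\nu)(t)$.

Anchors have rate $\lambda_0/(1-\rho^N)$. If $\rho^N\le1/2$, the probability in the Claim is at most $\min(1,4a\lambda_0)\le4a\,\mathrm{OPT}$, and we are done. Assume henceforth that $\rho^N>1/2$.

Let $G_L=\sum_{j<L}P_j$. Let $\iota=P(S_N\in\cdot\,,\ \sigma_1=\infty)$, a measure of mass $|\iota|\ge1/2$. Let $\tau=\sigma_i+N$, where $i$ is the last index with $\sigma_i<\infty$. This is a stopping time, and $\chi*\iota=P(S_\tau\in\cdot\,,\ \tau<2N)$. The strong Markov property therefore gives
$$\chi*\iota*G_{2N}\le G_{4N}. \tag{7}$$

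Split $\nu$ into pieces supported on the intervals $jb+[-2,2]$, with masses $a_j$ summing to at most $a$. By (6),
$$\nu*1_{[-1/2,1/2]}\le\sum_{j=0}^Na_j1_{jb+[-3,3]}\le2\sum_{j=0}^Na_j\,P_j*1_{[-4,4]}.$$
Take $\mu=(\iota/|\iota|)*(G_N/N)*\mathrm{Unif}[-\frac12,\frac12]$. Since $P_j*G_N\le G_{2N}$ for $j\le N$, inequality (7) yields
$$\mu*\chi*\nu\le\frac{4a}N\,G_{4N}*1_{[-4,4]}.$$

Each step is at least $m(1-U)\ge1-U$. By Wald's identity, once the walk enters an interval of length $8$, it spends at most $18$ steps there in expectation. Hence $G_{4N}*1_{[-4,4]}\le18\psi_{4N}$, where
$$\psi_L(t)=P(|S_j-t|\le4\text{ for some }j<L).$$
Lemma 8 and the properties of $\Phi$ now give
$$P\Big(0\in\bigcup_{v\text{ leader}}R_v\Big)\le2\Phi(\chi*\nu)\le Ca\,\Phi(\psi_{4N}/N). \tag{8}$$

**Step 4: a surviving cluster is expensive for OPT.** For a request at time $0$, define
$$Y(x)=\frac Dr\,\#\{\text{depth-}N\text{ descendants in }(x-r,x]\},\qquad \xi=\int_{Nb-1}^{Nb+2}\min(1,Y).$$
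By (6) and $\rho^N>1/2$, we have $E\int_{Nb-1}^{Nb+2}Y\ge D/4$.

Next count ordered pairs of descendants according to their last common ancestor. Since offspring are Poisson and $\rho<1$,
$$E\int Y^2\le\frac{D^2}r\sum_{j=0}^NP(|S_j-S_j'|\le r),$$
where $S'$ is an independent copy of $S$.

Ball [1986] proved that $\sum_iz_iU_i$ has density at most $\sqrt2/\|z\|_2$ when the $U_i$ are independent and uniform on $(0,1)$. Put $T_j=(V_1^2+\dots+V_j^2)^{1/2}$. Conditioning on $S'$ and the $V_i$ gives
$$\frac1rP(|S_j-S'_j|\le r)\le3E\frac1{\max(r,T_j)}\le3+3\int_r^1\frac{P(T_j\le x)}{x^2}\,dx.$$
Apply Wald's identity to the increments $\min(V_i^2,x^2)$, stopped when $T_j$ first exceeds $x$. For $x\ge r$ it gives
$$\sum_{j\ge0}P(T_j\le x)\le\frac{2x^2}{s(x)}\le\frac{4x^2}D.$$
Consequently $E\int Y^2\le3D^2(N+1+4/D)\le15D$.

Since $\min(1,y)\ge y/30-y^2/3600$, we obtain $E\xi\ge D/240\ge c_0/N$, where $c_0=1/144000$.

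Call a request *fertile* if $\xi\ge c_0/4$ for its recentered descendants. We have $\xi\le3$, and $P(\xi>0)\le2/N$ by (2). The probability $\varphi$ of being fertile therefore satisfies
$$\frac{c_0}{6N}\le\varphi\le\frac2N. \tag{9}$$

A fertile request in $[-4,4]$ forces
$$\int_{Nb-5}^{Nb+6}\min\big(1,\tfrac Dr\mathcal N(x-r,x]\big)\,dx\ge c_0/4.$$
By Markov's inequality and (5),
$$P(\text{some request in }[-4,4]\text{ is fertile})\le C\cdot\mathrm{OPT}. \tag{10}$$

**Step 5: comparison.** Start from a request at time $0$. Let $g_L(t)$ be the probability that some request at depth less than $L$ is fertile and is the first on its line of descent to lie in $[t-4,t+4]$. Thus $g_0=0$, and for $L\ge1$,
$$g_L(t)=\begin{cases}\varphi,&|t|\le4,\\ 1-\exp\big(-(h*g_{L-1})(t)\big),&|t|>4.\end{cases}$$
Induction gives $g_L\le\varphi$. Hence $g_L\ge e^{-\varphi}h*g_{L-1}$ outside $[-4,4]$.

The function $\psi_L$ equals $1$ on $[-4,4]$ and $P_1*\psi_{L-1}$ outside it. A second induction therefore gives $g_L\ge\varphi(\rho e^{-\varphi})^L\psi_L$. By (9) and $\rho^N>1/2$, it follows that $g_{4N}\ge c\,\psi_{4N}/N$.

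The event defining $g_{4N}$ depends only on depths at most $5N$. Lemma 8 and (10) give
$$\Phi(\psi_{4N}/N)\le C\,\Phi(g_{4N})\le C\cdot\mathrm{OPT}.$$
Together with (8), this proves the Claim and the lemma. ∎

### A.4 Proof of Theorem 3

If $m=0$, one window is optimal, so assume $m>0$. After a request at time $0$, let $W^0$ be the set that the rule of Lemma 2 would produce if no further request arrived. It contains the peaks of $H$ and agrees with $W$ on $(0,X]$. Call the components of $(0,\infty)\setminus W^0$ *gaps*.

The first gap contains no peak. On it, write $\Lambda=\Lambda^\downarrow+\Lambda^\uparrow$. Here $\Lambda^\downarrow$ consists of $\lambda_0$ and the terms whose peaks have passed, and $\Lambda^\uparrow$ consists of the rest. These parts are nonincreasing and nondecreasing, respectively. So
$$G=\{x\text{ in the first gap}:\Lambda^\downarrow(x)\le1,\ \Lambda^\uparrow(x)\le1\}$$
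is an interval, possibly empty. We have $\Lambda\le2$ on $G$, and $\Lambda>1$ on the rest of the first gap.

Let $y$ be the start of the second gap, or $\infty$ if there is none. Use the plan
$$\pi=\begin{cases}(0,y)\setminus G,&m\ge1,\\ (0,\infty)\setminus\big(G\cup\{x>\max(m,y):\Lambda(x)\le1\}\big),&m<1.\end{cases}$$
It has at most two windows, because $\Lambda$ is nonincreasing beyond $m$.

Before $y$, the bracket in (1) is at most $1_{W^0}+2\min(1,\Lambda)$. After $y$, the plan pays for one cold start if $m\ge1$. If $m<1$, it pays for at most $m$ units of caching and is otherwise optimal. In both cases the additional expected cost is at most $\delta P(X>y)$.

When $X>y$, the component of $W$ between the first two gaps lies in $(0,X)$ and contains no request. Property 3 gives $\delta1\{X>y\}\le|W\cap(0,X)|$. By Palm inversion,
$$\mathrm{OPT}_2\le2\,\mathrm{OPT}+2P(0\in W)\le C\cdot\mathrm{OPT}.\qquad∎$$

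### A.5 Proof of Theorem 4

Assume $m>0$ and $\lambda_0<1$, since otherwise one window is optimal. Fix positive integers $j$, $L$ and $M$. Put $K=e^2j$ and suppose $M>4(K+4)$. Given $H$, define $\zeta$ by $A(\zeta)=K$.

**Step 1: rounding.** The peaks of $H$ divide $(0,\infty)$ into finitely many open cells. On each cell, write $\Lambda=\Lambda^\downarrow+\Lambda^\uparrow$ as above. Call a point of a cell *cold* if
$$\lfloor L\Lambda^\downarrow\rfloor/L+\Lambda^\uparrow\le1.$$
The cold points of a cell form at most $L+1$ intervals. At cold points $\Lambda\le1+1/L$, and at the other points $\Lambda>1$. So caching at all points that are not cold costs at most $1+1/L$ times the optimum.

Call a peak *enclosed* if it lies between two cold points of $(0,\zeta]$. Let $y$ be the $M$th enclosed peak, or $\infty$ if there is none. Let $\pi'$ follow the rounded plan until $y$ and never cache afterwards.

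Before $\min(y,\zeta)$, at most $M$ cells contain cold points. Hence $\pi'\cap(0,\zeta]$ has at most $M(L+1)+1$ windows. The long-run cost of $\pi'$ is at most
$$(1+1/L)\,\mathrm{OPT}+\bar\lambda P^0(X>y).$$

**Step 2: enclosed peaks are rare.** We show that
$$\bar\lambda P^0(X>y)\le\frac{CK}M\,\mathrm{OPT}. \tag{11}$$
Let $\kappa$ be the rate of requests whose peak is enclosed for the history of the last request before that peak. An inter-arrival with $X>y$ contains $M$ such peaks, so the left side of (11) is at most $\kappa/M$. If $\rho<1/2$, then $\kappa\le\bar\lambda\le2\,\mathrm{OPT}$, and (11) follows. Assume $\rho\ge1/2$.

Let $x<x'\le\zeta$ be cold. A layer that meets $[x,x']$ either lies inside it or contains one of its endpoints. By (3),
$$\rho\sum_{w\in H}E_V\Big[\min\big(1,\tfrac1{|V|}\big)\,1\{\text{the }V\text{-layer of }w\text{ meets }[x,x']\}\Big]\le A(x')+\Lambda(x)+\Lambda(x')\le K+4. \tag{12}$$

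If $P(|V|\le1)\ge1/2$, each peak in $(x,x')$ contributes at least $1/4$ to the left side. There are then at most $4(K+4)<M$ enclosed peaks, so $y=\infty$.

Otherwise let $d$ be a median of $|V|$ conditioned on $|V|>1$. Both $P(1<|V|\le d)$ and $P(|V|\ge d)$ are at least $1/4$. Put
$$n_v(z)=\#\{w:t_v-t_w\in\langle z\rangle\},\qquad K'=16(K+4).$$
Thus $n_v(z)$ counts the requests whose $z$-layer contains the peak of $v$. For $z\ge-m$, all of them almost surely arrive before that peak. If the peak is enclosed, (12) and Markov's inequality give
$$P_V\big(1<|V|\le d,\ n_v(V)\le K'|V|\big)\ge\tfrac18.$$

Now fix $z$ with $1<|z|\le d$. An interval of length $|z|$ contains at most $K'|z|$ requests with $n_v(z)\le K'|z|$. To see this, consider the last such request if $z>0$, and the first if $z<0$. The rate of these requests is therefore at most
$$K'\,E\min\big(1,\mathcal N(0,|z|]/|z|\big)\le16K'\,\mathrm{OPT},$$
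by Lemma 7 with $q=1/4$. Averaging over $z$ gives $\kappa\le128K'\,\mathrm{OPT}$, which proves (11).

**Step 3: imaginary requests.** Draw $j$ independent points with density $\Lambda/K$ on $(0,\zeta)$, and order them as $x_1<\dots<x_j$. Follow $\pi'$ until $x_j$. After $x_j$, follow a best two-window plan $\tilde\pi$ for the history $H\cup\{x_1,\dots,x_j\}$. The combined plan has at most $M(L+1)+3$ windows.

Its expected cost after $x_j$ is
$$\frac{j!}{K^j}\int_{0<x_1<\dots<x_j<\zeta}\ \prod_{i=1}^j\Lambda(x_i)\int_{x_j}^\infty e^{-A(u)}\big(1_{\tilde\pi}(u)+(1-1_{\tilde\pi}(u))\Lambda(u)\big)\,du\,dx. \tag{13}$$

If requests really arrived at $x_1,\dots,x_j$, the hazard rate would be at least $\Lambda$, and its integral up to $u$ would be at most $A(u)+j$. So the density of the next $j$ requests being $x_1,\dots,x_j$, with no other request by time $u$, is at least $e^{-j}e^{-A(u)}\prod_i\Lambda(x_i)$.

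It follows that (13) is at most $j!\,e^j/K^j\le e^{-j}$ times the conditional expected cost of the best two-window policy over the inter-arrival that begins $j$ requests later. The Palm law is invariant under shifting by $j$ requests. Hence
$$\mathrm{OPT}_{M(L+1)+3}\le\Big(1+\frac1L+\frac{CK}M\Big)\mathrm{OPT}+e^{-j}\,\mathrm{OPT}_2 .$$

For $k$ larger than an absolute constant, take
$$j=\lceil\log k\rceil,\qquad L=\big\lfloor\sqrt{k/\log k}\big\rfloor,\qquad M=\big\lfloor(k-3)/(L+1)\big\rfloor,$$
and apply Theorem 3 to the last term. For the remaining $k\ge2$, Theorem 3 applies directly. ∎

### A.6 Proof of the Upper Bound in Theorem 5

The plan $(0,1]$ pays at most $2\min(X,1)$. Hence $\mathrm{TTL}\le2P(\mathcal N(0,1]>0)$, and Lemma 2 settles the case $m\ge1$.

If $m<1$, the plan $(0,m]\cup\{x>m:\Lambda(x)>1\}$ is an interval starting at $0$. Any such plan pays at least $\min(X,1)$. This one has long-run cost at most $P(\mathcal N(0,m]>0)+\mathrm{OPT}$. Thus
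$$\mathrm{TTL}\le2P(\mathcal N(0,m]>0)+2\,\mathrm{OPT}.$$
The first term vanishes if $m=0$, and is bounded by Lemma 2 otherwise. ∎

### A.7 Proofs of the Lower Bounds in Theorems 5 and 6

Let
$$n=\Big\lceil\frac1{1-\rho}\Big\rceil,\quad n'=n+k+1,\quad \varepsilon=\frac1{n'},\quad m=2n'+2,\quad \lambda_0=\frac{1-\rho}{2(n'+1)m}.$$
For Theorem 5, take $k=1$ and $h=\frac\rho\varepsilon1_{[m,m+\varepsilon]}$. For Theorem 6, take
$$h=\frac\rho{2\varepsilon}\big(1_{[m,m+\varepsilon]}+1_{[m+2,m+2+\varepsilon]}\big).$$
In both cases
$$\mathrm{OPT}\le\lambda_0+P(\lambda(0)>\lambda_0)\le\lambda_0+2\varepsilon\bar\lambda\le3\lambda_0.$$
Also, $\rho^g\ge1/4$ for $g<n$, so (2) gives
$$\sum_{g<n}P(Z_g>0)\ge c\log\frac2{1-\rho}. \tag{14}$$

Consider a cluster whose immigrant arrives at $0$. The *site* of a request is the number of long delays on its line of descent. A request of generation $g\le n'$ at site $x$ lies in the *slot* $gm+2x+[0,1]$. Distinct slots are at distance at least $1$, and the generations occur in order.

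Call the cluster *undisturbed* if no other cluster has a request in the period $[0,(n'+1)m]$. This event is independent of the cluster and has probability at least $1/2$. The periods of undisturbed clusters are disjoint. By the Mecke formula for the Poisson process of clusters, it suffices to show that an undisturbed cluster costs every $k$-window policy, in expectation, at least a constant (depending on $k$) times the sum in (14). We condition on all the other clusters and use the following observation.

**Observation.** Suppose that, at a stopping time $t$, the hazard of the cluster's next request has mass at least $1/4$ on each of $k+1$ later intervals $J_0<\dots<J_k$ in the period. Suppose consecutive intervals are at distance at least $1$, and the total mass from $t$ to the end of $J_k$ is at most $B$. The plan in force has at most $k$ windows. So it either avoids some $J_i$ or covers the stretch between two of them. Its expected cost from $t$ to the end of $J_k$ is therefore at least $e^{-B}/4$.

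**One peak.** Let $1\le g\le n$ and suppose $Z_{g-1}>0$. Given generation $g-1$, generation $g$ is a Poisson process of mass at least $1/2$. Let $t$ be a time at which mass $1/4$ remains.

With probability at least $1-e^{-1/4}$, a request of generation $g$ has arrived by $t$. The next slot then has hazard mass at least $1/2$. Apply the Observation with $J_0$ the rest of the current slot, $J_1$ an initial part of the next slot of mass $1/4$, and $B=1/2$.

Each moment is charged for at most two values of $g$. Summing over $g$ and using (14) proves the lower bound in Theorem 5.

**Two peaks.** We first show that the leftmost request of a generation is often isolated. Define:

- $p_g(x)$, the probability that generation $g$ has a request at a site at most $x$;
- $\Delta_g(x)=p_g(x)-p_g(x-1)$, the probability that its leftmost site is $x$;
- $d_g(x)$, the probability that it has exactly one request at sites at most $x+k$, and that this request is at $x$.

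Write $Qf(x)=\frac\rho2(f(x)+f(x-1))$. Conditioning on the children of the immigrant gives $p_g=1-e^{-Qp_{g-1}}$, and
$$\Delta_g(x)\le\big(1-p_g(x-1)\big)Q\Delta_{g-1}(x),\qquad d_g(x)=\big(1-p_g(x+k)\big)Qd_{g-1}(x).$$
Moreover $d_0=\Delta_0$, and
$$\frac{1-p_g(x+k)}{1-p_g(x-1)}=\exp\Big(-\sum_{i=0}^kQ\Delta_{g-1}(x+i)\Big)\ge e^{-(k+1)\max\Delta_{g-1}}.$$
By induction, $d_g\ge e^{-(k+1)\Gamma}\Delta_g$, where $\Gamma=\sum_{g\ge0}\max\Delta_g$.

To bound $\Gamma$, suppose the last common ancestor of generation $g\ge1$ belongs to generation $i$. Given the tree, the leftmost site is a $\mathrm{Binomial}(i,\frac12)$ variable plus an independent variable. It therefore takes each value with probability at most $(i+1)^{-1/2}$.

For $i\le g/2$, this ancestor must have two children with descendants in generation $g$. By (2), the probability of such an ancestor is at most $\frac12P(Z_{g-i-1}>0)^2\le8/g^2$. The values $i>g/2$ have total probability at most $2/g$. Hence $\max\Delta_g\le Cg^{-3/2}$ and $\Gamma\le C$. We conclude that
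$$\sum_xd_g(x)\ge e^{-C(k+1)}P(Z_g>0). \tag{15}$$

Now let $g<n$, and suppose the event defining $d_g(x)$ occurs. With probability bounded below in terms of $k$ alone, the isolated request has, $k$ generations later, exactly one descendant at each of the sites $x,\dots,x+k$. This follows by prescribing one finite tree of descendants. All other requests of generation $g+k$ are at larger sites, since sites never decrease along a line of descent.

Let $t$ be the end of the last slot of generation $g+k$. The slots of the next generation at sites $x,\dots,x+k$ have hazard masses $\rho/2,\rho,\dots,\rho$, and no hazard mass precedes them. The Observation applies with $B=k+1$.

The stretches charged for different $g$ are disjoint. Summing over $g<n$ and using (14) and (15) proves Theorem 6. ∎
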